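# Thompson Sampling Is Near-Optimal for Prices and Promotions in Choice-Based Demand Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer prices and promotes $K$ products for $T$ customers while learning a multinomial logit demand model. Jain et al. (2024) bound the Bayesian regret of Thompson Sampling in this problem by $\widetilde O(SuK\sqrt{\kappa T})$, where $u$ is the largest price, $S$ bounds the parameter norm, and $\kappa$ is an inverse curvature constant that can be exponentially large. They ask whether $\kappa$ can be removed. We prove that the same algorithm has regret $\widetilde O(u\sqrt{KT})$ for every bounded prior and every compact set of promotions. No term contains $\kappa$, and $S$ enters only through logarithms. With $d$-dimensional, adaptively chosen contexts, we improve their bound from $\widetilde O(SudK\sqrt{\kappa T})$ to $\widetilde O(uK\sqrt{dT})$. Both new rates are optimal over all policies up to logarithmic factors. They follow from one theorem, which also covers demand parameters that are non-linear in the context.

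**Keywords:** dynamic pricing, promotions, multinomial logit, Thompson Sampling, Bayesian regret

## 1 Introduction

A retailer managing a product category has to decide what to charge for each item and which items to feature. When demand is unknown, these decisions also determine what the retailer learns. Thompson Sampling offers a simple rule: draw a demand model from the posterior and act as though it were true. The rule needs no schedule of random price experiments, which makes it attractive in practice.

Jain et al. (2024) developed this approach for joint pricing and promotion under multinomial logit (MNL) demand. Their Theorem 2 bounds the Bayesian regret by $\widetilde O(SuK\sqrt{\kappa T})$, and their Theorem 3 gives $\widetilde O(SudK\sqrt{\kappa T})$ with linear contexts. Here $1/\kappa$ is the smallest value of $q_i(1-q_i)$ over products, actions and parameters, where $q_i$ is a purchase probability. Some product always has $q_i\le 1/K$, so $\kappa\ge K$. A single product that rarely sells at the highest price can make $\kappa$ exponentially large. They leave its removal as an open problem.

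In this paper, we resolve that problem without changing the algorithm, and we determine the correct dependence on $K$ and $d$. The analysis has three components. First, regret splits across products, with weights that sum to at most one. Second, the odds of buying a product rather than nothing depend on that product's parameters alone, so information can be counted product by product even under a correlated prior. Third, a model that predicts sales at its own optimal price also predicts sales at lower prices. An error in that model can therefore be detected whenever the algorithm samples a lower price with a similar promotion. This comparison replaces the usual lower bound on curvature.

In summary, we make three contributions.

1. Without contexts, Thompson Sampling has regret $\widetilde O(u\sqrt{KT})$ (Theorem 1). Up to logarithms, this improves the earlier bound by a factor $S\sqrt{\kappa K}\ge SK$.
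2. With linear contexts, its regret is $\widetilde O(u\sqrt{WdKT})$, where $W\in[1,K]$ measures how much the important products vary with the context. The guarantee extends to non-linear classes (Theorem 3).
3. These rates are optimal up to logarithms, including the dependence on $W$ (Theorems 2 and 4).

## 2 Related Literature

Two lines of research bear on our results: adaptive pricing under choice models, and the analysis of bandit algorithms with logit feedback.

### 2.1 Adaptive Pricing

Table 1 lists the closest guarantees. Papers with a shared coefficient vector are translated to product-specific coefficients by taking their feature dimension to be $K$, or $dK$ with contexts.

| Paper | Policy | Decision besides price | No contexts | Linear contexts |
|---|---|---|---|---|
| This paper | Thompson Sampling | Promotion | $u\sqrt{KT}$ | $u\sqrt{WdKT}$ |
| Zhang et al. (2026) | Thompson Sampling | Assortment | $SK\sqrt T/L_0$ | $SdK\sqrt T/L_0$ |
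| Zhang et al. (2026) | Sample splitting | Assortment | $S\sqrt{KT}/L_0$ | $S\sqrt{dKT}/L_0$ |
| Jain et al. (2024) | Thompson Sampling | Promotion | $SuK\sqrt{\kappa T}$ | $SudK\sqrt{\kappa T}$ |
| Miao and Chao (2021) | Sampling with price shocks | Assortment | $C_{\exp}\sqrt{KT}$ | Not covered |

*Table 1: Leading terms of regret bounds, without logarithms. $L_0$ is a lower bound on price sensitivity. The constant $C_{\exp}$ is exponential in the parameter bounds, as noted by Zhang et al. (2026).*

The order $\sqrt{KT}$ was thus known for other policies and without promotions, with constants that grow at least linearly in the parameter radius. The sample-splitting policy of Zhang et al. (2026), which improves on Erginbas et al. (2025), has a frequentist guarantee. Its contextual leading term has a smaller power of $K$ than our worst case $W=K$, but carries a factor $S$. Theorem 4 shows that, with promotions, no bound that is free of $\kappa$ and logarithmic in $S$ can have that smaller power.

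### 2.2 Bandits with Logit Feedback

For optimistic algorithms, Faury et al. (2020), Perivier and Goyal (2022), and Lee and Oh (2024) move $\kappa$ into an additive term. For Thompson Sampling in logistic bandits, Neu et al. (2022) remove $\kappa$ at the cost of a dependence on the number of actions. Gouverneur et al. (2024) remove it under an alignment condition between actions and parameters. Dong et al. (2019) show that some structure is needed. Our action set is a continuum, and we impose no alignment condition.

Our proof follows the information-theoretic approach of Russo and Van Roy (2016). It measures information about a quantized parameter, as in Dong and Van Roy (2018) and Neu et al. (2022). Counting information by coordinate is related to Bubeck and Sellke (2020), and comparing each product with the outside option is familiar from Agrawal et al. (2019). Lemma 4 is an ordered version of the decoupling inequalities of Zhang (2022) and Foster et al. (2021). Bakhtiari et al. (2025) also bound information ratios through finite collections of models. The lower bounds adapt the bandit construction of Auer et al. (2002) and the apple-tasting trade-off of Helmbold et al. (2000).

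## 3 Choice-Based Demand Model

We begin with identical customers and add contexts in Section 5.

### 3.1 Problem Formulation

In each round the firm selects an action $a=(\mathbf p,\mathbf x)\in[\ell,u]^K\times\mathcal X$. Here $0\le \ell<u$, and the promotion set $\mathcal X\subset[-B,B]^K$ is nonempty and compact, with $B>0$. Product $i$ has marginal cost $m_i\in[0,u]$. For a parameter $\theta=(\alpha_i,\beta_i,\gamma_i)_{i\le K}$, define

$$z_i(\theta,a)=\alpha_i-\beta_ip_i+\gamma_ix_i,\qquad v_i=e^{z_i},\qquad q_0=\frac1{1+\sum_{j=1}^K v_j},\qquad q_i=v_iq_0 .$$

The customer's choice $I_t\in\{0,\dots,K\}$ has law $q(\theta,a_t)$, where $0$ means no purchase. Expected profit is $R_\theta(a)=\sum_{i=1}^K(p_i-m_i)q_i(\theta,a)$. Write $\rho(\theta)=\max_aR_\theta(a)$, and fix a measurable maximizer $a(\theta)=(\mathbf p(\theta),\mathbf x(\theta))$.

The parameter is drawn from a known prior on a set $\Theta$. The prior may be discrete or continuous, with any dependence across products.

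**Assumption 1.** There is $M\ge1$ such that, for all $\theta\in\Theta$ and all $i$,

$$\beta_i\ge0,\qquad |\alpha_i|+u\beta_i+B|\gamma_i|\le M,\qquad \rho(\theta)\le u-m_i .$$

The hypotheses of Jain et al. (2024) imply Assumption 1. If $\|\theta\|_2\le S$, we may take

$$M=\max\{1,\ S\sqrt{1+u^2+B^2}\}.\tag{1}$$

They also require the unconstrained optimal prices $m_i+\rho+1/\beta_i$ to lie in $[\ell,u]$, which gives the last condition. That condition holds automatically when all costs are equal, even if the price limits bind.

### 3.2 Firm's Goal

The firm chooses $a_t$ using the history $\mathcal H_{t-1}$ and its own randomization. It seeks to minimize the Bayesian regret

$$\mathrm{Reg}^B_T=\mathbb E\sum_{t=1}^T\big(\rho(\theta)-R_\theta(a_t)\big).$$

Throughout, $C$ and $c$ denote positive universal constants, $\Lambda=\log(3MKT)\ge1$, and $\widetilde O$ hides only logarithmic factors.

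## 4 Solution Concept

We first record the properties of optimal actions that the analysis uses. We then state the algorithm and its guarantees.

### 4.1 Structure of the Optimal Price and Promotion

Define the *weight* of product $i$ by

$$w_i(\theta)=\frac{p_i(\theta)-m_i-\rho(\theta)}{u}\;v_i(\theta,a(\theta)).$$

At interior prices, $uw_i=v_i/\beta_i$ is the $i$th summand of the usual fixed-point equation for the optimal profit (Jain et al., 2024, Lemma 1).

**Lemma 1.** *Under Assumption 1, for every $\theta\in\Theta$:*

1. *$0\le w_i(\theta)\le\min\{1,v_i(\theta,a(\theta))\}$, and $\sum_iw_i(\theta)=\rho(\theta)/u\le1$;*
2. *$w_i(\theta)\,e^{\gamma_i(x_i-x_i(\theta))}\le1$ for every $\mathbf x\in\mathcal X$;*
3. *if $\mathcal X$ is a polytope, $\mathbf x(\theta)$ can be chosen to be a vertex.*

Proof: See Web Appendix A.

Part 2 says that a product with appreciable weight receives nearly its most effective promotion. This is what lets us handle arbitrary sets $\mathcal X$. Part 3 is essentially the corner property in Theorem 1 of Jain et al. (2024).

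Let $L\in[1,\infty]$ bound the number of values that each $x_i(\theta)$ takes as $\theta$ varies. We may take $L=2$ for binary promotions, and for box or simplex constraints with vertex maximizers.

### 4.2 Thompson Sampling

We analyze Algorithm 1 of Jain et al. (2024). In round $t$ it does the following.

1. Draw $\theta'_t$ from the posterior $\Pi_t=\mathbb P(\theta\in\cdot\mid\mathcal H_{t-1})$.
2. Play $a_t=a(\theta'_t)$.
3. Observe $I_t$ and apply Bayes' rule.

### 4.3 Theoretical Guarantees

Our upper bounds share the factor

$$\Psi=\min\big\{\Lambda^{5/2},\ \sqrt L\,\Lambda^{3/2},\ M\Lambda\big\}.$$

A version with explicit constants is Theorem 5 in Web Appendix B.

**Theorem 1.** *Under Assumption 1, for every prior and every $T\ge1$, Thompson Sampling satisfies*

$$\mathrm{Reg}^B_T\le C\,u\,\Psi\sqrt{KT}.$$

Proof: See Web Appendix B.

For box and simplex constraints the bound is $O(u\sqrt{KT}\log^{3/2}(3MKT))$. For a fixed instance, the last entry of $\Psi$ gives growth $\sqrt T\log T$. The improvement over Jain et al. (2024) therefore costs no additional power of $\log T$.

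**Theorem 2.** *Fix $u>0$. There are instances satisfying Assumption 1 with the following properties.*

1. *For $T\ge K\ge2$, there is an instance with one promotion slot and $M=3+2\log K$ on which every policy has $\mathrm{Reg}^B_T\ge c\,u\sqrt{KT}$.*
2. *For every $T$, there is a one-product instance with $M=32\cdot4^T$ on which Thompson Sampling has $\mathrm{Reg}^B_T\ge uT/32$.*

Proof: See Web Appendix C.

Part 1 shows that Theorem 1 is optimal up to logarithms. Part 2 shows that a sublinear bound for Thompson Sampling cannot be entirely independent of $M$.

## 5 Prices and Promotions in Contextual Settings

### 5.1 Demand Model and Algorithm

The firm now observes a context $\mathbf c_t$ before acting. Contexts may be chosen adversarially from the history. We require only that $\mathbf c_t$ be conditionally independent of $\theta$ given $\mathcal H_{t-1}$.

The parameter $\theta$, in a standard Borel space $\Theta$, specifies jointly measurable coefficients $\alpha_i(\mathbf c),\beta_i(\mathbf c),\gamma_i(\mathbf c)$. All earlier definitions, including $L$, apply context by context, and Assumption 1 is imposed at every context. Thompson Sampling plays $a(\theta'_t,\mathbf c_t)$, and regret is measured against $\rho(\theta,\mathbf c_t)$.

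Two quantities govern the regret.

- **Size of the model.** For each $i$, partition $\Theta$ into $N_i$ measurable cells. Within a cell, and at every context, any two values of $(\alpha_i(\mathbf c),u\beta_i(\mathbf c),B\gamma_i(\mathbf c))$ must be within $\ell_1$ distance $1/T$. Put $D=\sum_i\log N_i$.
- **Variation of the weights.** Choose measurable $\bar w_i:\Theta\to[0,1]$ with $w_i(\theta,\mathbf c)\le\bar w_i(\theta)$ for all $\mathbf c$. Put $W=\max\{1,\sum_i\mathbb E\,\bar w_i(\theta)\}$.

We always have $W\le K$. Without contexts, Lemma 1 allows $W=1$. If the context changes each weight by a factor of at most $\lambda$, we can take $W\le\lambda$. The algorithm does not use $D$ or $W$.

### 5.2 Theoretical Guarantees

In the *linear model*, $\mathbf c\in\mathbb R^d$ has $\|\mathbf c\|_2\le1$, and $\alpha_i(\mathbf c),\beta_i(\mathbf c),\gamma_i(\mathbf c)$ are linear in $\mathbf c$. Their coefficients form $\theta\in\mathbb R^{3dK}$ with $\|\theta\|_2\le S$, and we may use $M$ from (1).

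**Theorem 3.** *Under Assumption 1, for every prior and every $T\ge1$, contextual Thompson Sampling satisfies*

$$\mathrm{Reg}^B_T\le C\,u\,\Psi\sqrt{W\,(K+D/\Lambda)\,T}.$$

*In the linear model, with $M$ given by (1),*

$$\mathrm{Reg}^B_T\le C\,u\,\Psi\sqrt{WdKT}\le C\,u\,\Psi K\sqrt{dT}.$$

Proof: See Web Appendix B.

The first bound covers non-linear models. Suppose each product's scaled coefficients depend on $P$ parameters of norm at most $S$, and are $\sigma$-Lipschitz in those parameters uniformly over contexts. Then we may take $D\le KP\log(1+4S\sigma T)$, and the regret is $\widetilde O(uK\sqrt{PT})$. This includes bounded Lipschitz neural networks that satisfy Assumption 1. Jain et al. (2024) study neural demand models by simulation only.

**Theorem 4.** *Fix $u>0$ and integers $d\ge3$, $2\le k\le K$ and $T\ge kdK$. There is a linear instance satisfying Assumption 1, with a deterministic context sequence and $W\le k$, on which every policy has*

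$$\mathrm{Reg}^B_T\ge c\,u\sqrt{kdKT}.$$

*For fixed $u$, both $S$ and $M$ are bounded by a polynomial in $T$.*

Proof: See Web Appendix C.

Taking $k=K$ shows that $K\sqrt{dT}$ is the optimal worst-case rate. Three context coordinates are therefore enough to raise the dependence on the number of products from $\sqrt K$ to $K$. The reason is that every product may be the best seller for some customer type, and the firm must search for each such type separately.

## 6 Conclusion

Thompson Sampling learns prices and promotions at the optimal worst-case Bayesian rate, up to logarithms, both without contexts and with linear contexts of dimension at least three. Its guarantee needs no curvature constant and no forced exploration.

Our upper bounds concern exact sampling under a correctly specified prior. They do not cover Laplace or Langevin approximations. The best logarithmic factors and the sharp rate for $d=2$ remain open.

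# Web Appendix

## A Proof of Lemma 1

Fix $\theta$ and write $\rho=\rho(\theta)$. Charging $u$ for every product gives nonnegative profit, so $\rho\ge0$. Define

$$F(a)=\sum_i(p_i-m_i-\rho)\,v_i(\theta,a).$$

Then $R_\theta(a)-\rho=q_0(\theta,a)(F(a)-\rho)$. Hence $F\le\rho$, with equality exactly at optimal actions.

The summands of $F(a(\theta))$ are the numbers $uw_i$. Suppose one were negative. Raising that product's price to $u$ would make it nonnegative, by Assumption 1, and would leave the others unchanged. This would give $F>\rho$, which is impossible. So $w_i\ge0$ and $\sum_iw_i=\rho/u\le1$. Also $w_i\le v_i$, because $p_i-m_i-\rho\le u$. This proves Part 1.

For every $\mathbf x\in\mathcal X$,

$$\sum_iw_i\,e^{\gamma_i(x_i-x_i(\theta))}=F(\mathbf p(\theta),\mathbf x)/u\le1.$$

All terms are nonnegative, which gives Part 2. The sum is convex in $\mathbf x$, so on a polytope it attains its maximum $\rho/u$ at a vertex. This gives Part 3. ∎

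## B Proofs of Theorems 1 and 3

Both results follow from the next statement.

**Theorem 5.** *In the setting of Section 5.1, let $Q=2\min\{M,\Lambda\}\cdot\min\{L,4M,16\Lambda^2\}$. Thompson Sampling satisfies*

$$\mathrm{Reg}^B_T\le450\,u\sqrt{Q\Lambda\,W\,(D+3K\Lambda)\,T}.$$

### B.1 Notation

Put $\varepsilon=1/(KT)$ and $\chi(y)=\min\{1,|y|\}$. Note that $\log(1/\varepsilon)\le\Lambda$.

Fix a round $t$. Let $\mathbb E_t$ denote expectation given $\mathcal H_{t-1}$ and $\mathbf c_t$, and suppress the context. Under $\mathbb E_t$, the true parameter $\theta$ and the sample $\theta'=\theta'_t$ are independent with law $\Pi_t$. The action played is $a'=a(\theta')$.

For a deterministic action $a$, define the predictive probabilities and log-odds

$$\bar q_j(a)=\mathbb E_t\,q_j(\theta,a),\qquad \bar z_i(a)=\log\frac{\bar q_i(a)}{\bar q_0(a)}.$$

Since $q_i=v_iq_0$, the ratio $\bar q_i/\bar q_0$ is a weighted average of values of $v_i$. Therefore $|\bar z_i|\le M$. Finally, let

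$$\Delta_i(\theta,\theta')=z_i(\theta,a(\theta'))-\bar z_i(a(\theta')),\qquad b_i(\theta)=w_i(\theta)\,\bar q_0(a(\theta))\,\mathbf 1\{w_i(\theta)>\varepsilon\},$$

$$A_{it}=\mathbb E_t\big[b_i(\theta)\,\chi(\Delta_i(\theta,\theta))\big].$$

### B.2 Splitting the Regret across Products

**Lemma 2.** *$\mathbb E_t[\rho(\theta)-R_\theta(a')]\le u\min\{1,\ \sum_i(\varepsilon+A_{it})\}$.*

*Proof.* Write $\rho'=\rho(\theta')$ and $p'_i=p_i(\theta')$. Because $\theta$ and $\theta'$ are independent with the same law, the left side is the expectation of

$$\begin{aligned}\rho'-\sum_i(p'_i-m_i)\bar q_i(a')&=\rho'\bar q_0(a')-\sum_i(p'_i-m_i-\rho')\bar q_i(a')\\&=u\,\bar q_0(a')\sum_iw_i(\theta')\big(1-e^{-\Delta_i(\theta',\theta')}\big).\end{aligned}$$

The second equality uses $\rho'=u\sum_iw_i(\theta')$ and the definition of $w_i$. Now apply $1-e^{-y}\le\chi(y)\le1$ and Lemma 1. A product with $w_i(\theta')\le\varepsilon$ contributes at most $u\varepsilon$. ∎

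### B.3 Ordering the Models

Fix a product $i$.

**Lemma 3.** *The set $\{\theta:w_i(\theta)>\varepsilon\}$ has a measurable labeling with at most $Q$ labels and the following property. Write $\theta'\preceq\theta$ when both parameters lie in this set, have the same label, and satisfy $p_i(\theta')\le p_i(\theta)$. Then*

$$\theta'\preceq\theta\quad\Longrightarrow\quad w_i(\theta')\le e^2\min\{1,v_i(\theta,a(\theta'))\}.$$

*Proof.* Each label has two components. Let $\nu(\theta)=\min\{1,v_i(\theta,a(\theta))\}$. The first component is $\lfloor-\log\nu(\theta)\rfloor$. We have $\nu\ge e^{-M}$ and $\nu\ge w_i>\varepsilon$, so this component takes at most $1+\min\{M,\Lambda\}\le2\min\{M,\Lambda\}$ values.

We choose the second component so that its agreement at $\theta$ and $\theta'$ implies

$$|\gamma_i|\,|x_i(\theta')-x_i(\theta)|\le1,\tag{2}$$

where $\gamma_i$ is the coefficient under $\theta$. Each of the following choices ensures (2), and we use the one with the fewest values.

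- Use $x_i(\theta)$ itself. It takes at most $L$ values.
- Use $\lfloor Mx_i(\theta)/B\rfloor$. It takes at most $2M+2\le4M$ values.
- Use $(r,\lfloor2^rx_i(\theta)/B\rfloor)$, where $r\ge0$ is the least integer with $B|\gamma_i|\le2^r$.

It remains to count the values in the third choice. There are at most $2+\log_2M\le2\Lambda$ values of $r$. For $r=0$, the floor takes at most three values.

For $r\ge1$, we have $|\gamma_i|>2^{r-1}/B$. By Part 2 of Lemma 1, $x_i(\theta)$ is within $\Lambda/|\gamma_i|$ of $\max_{\mathbf x\in\mathcal X}x_i$ or of $\min_{\mathbf x\in\mathcal X}x_i$, according to the sign of $\gamma_i$. Thus $2^rx_i(\theta)/B$ lies in one of two fixed intervals of length $2\Lambda$, and its floor takes at most $4\Lambda+4\le8\Lambda$ values. The third choice therefore has at most $16\Lambda^2$ values.

Now let $\theta'\preceq\theta$. By (2) and $\beta_i\ge0$, we have $v_i(\theta,a(\theta'))\ge e^{-1}v_i(\theta,a(\theta))$. Agreement of the first components then gives

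$$\min\{1,v_i(\theta,a(\theta'))\}\ge e^{-1}\nu(\theta)\ge e^{-2}\nu(\theta')\ge e^{-2}w_i(\theta').\qquad∎$$

### B.4 Ordered Decoupling

The quantity $A_{it}$ evaluates each model at its own optimal action. We compare it with

$$J_{it}=\mathbb E_t\big[b_i(\theta)\,b_i(\theta')\,\mathbf 1\{\theta'\preceq\theta\}\,\chi(\Delta_i(\theta,\theta'))^2\big],$$

which evaluates a model at the action of an independent model that precedes it.

**Lemma 4.** *For every integer $n\ge1$,*

$$A_{it}\le(n-1)J_{it}+\frac{32Q\Lambda}{n}+9Q\varepsilon .$$

*Proof.* We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11). For $\lambda>0$ and any sequence of at most $n$ vectors $g_k\in\mathbb R^4$ with $\|g_k\|^2\le\Gamma$, it gives

$$\sum_k\min\{1,g_k^\top V_k^{-1}g_k\}\le8\log\Big(1+\frac{n\Gamma}{4\lambda}\Big),\qquad V_k=\lambda I+\sum_{j<k}g_jg_j^\top.\tag{3}$$

We have $\Delta_i(\theta,\theta')=\langle f(\theta),g(\theta')\rangle$, where

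$$f(\theta)=(\alpha_i,\ u\beta_i,\ B\gamma_i,\ 1),\qquad g(\theta')=\Big(1,\ -\frac{p_i(\theta')}u,\ \frac{x_i(\theta')}B,\ -\bar z_i(a(\theta'))\Big).$$

These vectors satisfy $\|f\|^2\le2M^2$ and $\|g\|^2\le4M^2$.

Draw $\theta_1,\dots,\theta_n$ independently from $\Pi_t$, and keep index $k$ with probability $b_i(\theta_k)$, independently across $k$. Within each label, sort the kept indices by increasing $p_i(\theta_k)$, breaking ties by index. Let $P_k$ be the set of predecessors of a kept index $k$ in its list. Write $f_k=f(\theta_k)$ and $g_k=g(\theta_k)$, and set

$$V_k=\frac{\varepsilon}{2M^2}I+\sum_{j\in P_k}g_jg_j^\top,\qquad s_k=\sum_{j\in P_k}\chi(\langle f_k,g_j\rangle)^2,\qquad l_k=\min\{1,g_k^\top V_k^{-1}g_k\}.$$

We claim that

$$\chi(\langle f_k,g_k\rangle)\le s_k+l_k+\varepsilon.\tag{4}$$

This is immediate if $s_k\ge1$ or $l_k=1$. Otherwise no truncation is active in $s_k$ or $l_k$. Then $f_k^\top V_kf_k\le\varepsilon+s_k$, and Cauchy–Schwarz gives $|\langle f_k,g_k\rangle|\le\sqrt{(\varepsilon+s_k)l_k}$. This implies (4).

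Apply (3) to each of the at most $Q$ lists. Summing over kept indices,

$$\sum_kl_k\le8Q\log\Big(1+\frac{2nM^4}{\varepsilon}\Big)\le8Q\Big[\log\Big(1+\frac{2M^4}{\varepsilon^2}\Big)+\log(1+n\varepsilon)\Big]\le32Q\Lambda+8Qn\varepsilon.$$

Now sum (4) over kept indices and take expectations. The left side has mean $nA_{it}$. If $j\in P_k$, then both indices are kept and $\theta_j\preceq\theta_k$, so $\sum_ks_k$ has mean at most $n(n-1)J_{it}$. Dividing by $n$ proves the lemma. ∎

### B.5 Information about One Product

Let $W_i=\mathbb E\,\bar w_i(\theta)$.

**Lemma 5.** *$\displaystyle\sum_{t=1}^T\mathbb E J_{it}\le\mathcal J_i:=740\,(W_i+\varepsilon)(\log N_i+3\Lambda)$.*

*Proof.* Let $\omega=\varepsilon\lceil\bar w_i(\theta)/\varepsilon\rceil$. Then $b_i(\theta)\le\omega\le1$ in every round, and $\mathbb E\omega\le W_i+\varepsilon$. Let $Z$ record $\omega$ and the cell of $\theta$ in the $i$th partition. This variable does not depend on $t$, and it takes at most $n_Z=N_i(KT+1)$ values.

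*One round.* Let $\hat q=\mathbb E_t[q(\theta,a')\mid Z,\theta']$ and $\bar q=\bar q(a')$. Write $\mathrm{KL}_t=\mathrm{KL}(\hat q\,\|\,\bar q)$, and put

$$\hat v=\hat q_i/\hat q_0,\qquad\hat\Delta=\log\hat v-\bar z_i(a').$$

Because $q_i=v_iq_0$, the ratio $\hat v$ is a weighted average of $v_i(\cdot,a')$ over parameters in the cell of $\theta$. This holds whatever the dependence between products. Hence, almost surely,

$$|\log\hat v-z_i(\theta,a')|\le1/T.\tag{5}$$

Next, observe that

$$\sqrt{\bar q_0}\,\big(1-e^{-\hat\Delta/2}\big)=\big(\sqrt{\bar q_0}-\sqrt{\hat q_0}\big)+\frac{\sqrt{\hat q_i}-\sqrt{\bar q_i}}{\sqrt{\hat v}}.$$

Multiply by $\min\{1,\sqrt{\hat v}\}$ and square. The inequalities $|1-e^{-y/2}|\ge\chi(y)/3$ and $\sum_j(\sqrt{\hat q_j}-\sqrt{\bar q_j})^2\le\mathrm{KL}_t$ give

$$\bar q_0\min\{1,\hat v\}\,\chi(\hat\Delta)^2\le18\,\mathrm{KL}_t.$$

By (5), $v_i(\theta,a')\le e\hat v$ and $\chi(\Delta_i(\theta,\theta'))^2\le2\chi(\hat\Delta)^2+2/T^2$. Therefore

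$$\bar q_0\min\{1,v_i(\theta,a')\}\,\chi(\Delta_i(\theta,\theta'))^2\le36e\,\mathrm{KL}_t+2/T^2.$$

On the event $\theta'\preceq\theta$, Lemma 3 gives $b_i(\theta')\le e^2\bar q_0\min\{1,v_i(\theta,a')\}$. Together with $b_i(\theta)\le\omega$, this yields

$$\mathbb EJ_{it}\le36e^3\,\mathbb E[\omega\,\mathrm{KL}_t]+2e^2\,\mathbb E[\omega]/T^2.\tag{6}$$

*Summing over rounds.* Let $\pi_t(\zeta)=\mathbb P(Z=\zeta\mid\mathcal H_{t-1})$. The context and action are conditionally independent of $\theta$ given the history. Bayes' rule therefore gives $\pi_{t+1}(Z)/\pi_t(Z)=\hat q_{I_t}/\bar q_{I_t}$.

Given the history, the context, $\theta'$ and $Z$, the choice $I_t$ has law $\hat q$. Since $\omega$ is a function of $Z$,

$$\sum_{t=1}^T\mathbb E[\omega\,\mathrm{KL}_t]=\mathbb E\Big[\omega\log\frac{\pi_{T+1}(Z)}{\pi_1(Z)}\Big]\le\mathbb E\Big[\omega\log\frac1{\pi_1(Z)}\Big].$$

Using $\log y\le y$ and $\omega\le1$, the right side is at most

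$$\mathbb E[\omega]\log\frac{n_Z}\varepsilon+\mathbb E\frac{\varepsilon}{n_Z\,\pi_1(Z)}\le(W_i+\varepsilon)(\log N_i+2\Lambda)+\varepsilon\le(W_i+\varepsilon)(\log N_i+3\Lambda).$$

Sum (6) over $t$ and use $36e^3+2e^2<740$. ∎

### B.6 Completing the Proofs

*Proof of Theorem 5.* If $Q>T$, the bound follows from $\mathrm{Reg}^B_T\le uT$ in Lemma 2. So assume $Q\le T$. For product $i$, apply Lemma 4 in every round with $n_i=\lceil\sqrt{32Q\Lambda T/\mathcal J_i}\rceil$. Lemmas 2 and 5, together with $KT\varepsilon=1$, give

$$\frac{\mathrm{Reg}^B_T}{u}\le10Q+\sum_i\Big[(n_i-1)\mathcal J_i+\frac{32Q\Lambda T}{n_i}\Big]\le10Q+2\sqrt{32Q\Lambda T}\sum_i\sqrt{\mathcal J_i}.$$

Since $\sum_i(W_i+\varepsilon)\le2W$, Cauchy–Schwarz gives $\sum_i\sqrt{\mathcal J_i}\le\sqrt{1480\,W(D+3K\Lambda)}$. Finally, $2\sqrt{32\cdot1480}<436$ and $10Q\le10\sqrt{QT}$. ∎

*Proof of Theorems 1 and 3.* We have $Q\le\min\{32\Lambda^3,2L\Lambda,8M^2\}$, so $\Lambda\sqrt Q\le6\Psi$. Theorem 5 thus gives the first bound in Theorem 3.

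For the remaining bounds we use the standard volume estimate. A ball of radius $r$ in an $n$-dimensional normed space can be partitioned into at most $(1+4r/\delta)^n$ measurable cells of diameter at most $\delta$.

Without contexts, apply this to $(\alpha_i,u\beta_i,B\gamma_i)$ in the $\ell_1$ ball of radius $M$, with $\delta=1/T$. Then $\log N_i\le3\log(1+4MT)\le6\Lambda$. Taking $\bar w_i=w_i$ gives $W=1$, and Theorem 1 follows.

In the linear model, apply it to the $3d$ coefficients of product $i$, with $r=S$ and $\delta=1/(T\sqrt{1+u^2+B^2})$. By Cauchy–Schwarz, these cells meet the requirement of Section 5.1. By (1), $\log N_i\le3d\log(1+4MT)\le6d\Lambda$. Hence $D\le6dK\Lambda$, which completes Theorem 3. ∎

## C Proofs of Theorems 2 and 4

We take $\ell=0$, $u=2$, $B=1$ and zero costs. For general $u$, multiply prices by $u/2$ and price sensitivities by $2/u$. This scales regret by $u/2$ and preserves Assumption 1 and the weights.

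### C.1 A Common Construction

Let $\mathcal X\subset\{0,1\}^K$. Given $\eta\in(0,1/2]$ and numbers $h_i>0$, set

$$\alpha_i=\log(\eta h_i),\qquad\beta_i=1,\qquad\gamma_i=\log(1/\eta).$$

Then $v_i\le h_i$ when product $i$ is promoted, and $v_i\le\eta h_i$ otherwise. Define

$$Y(\mathbf x)=\sum_ie^{\alpha_i+\gamma_ix_i}=\eta\sum_ih_i+(1-\eta)\sum_ix_ih_i.$$

We have $\max_p(p-\varrho)e^{-p}=e^{-\varrho-1}$. By the identity in Appendix A, the best profit $\varrho$ at promotion $\mathbf x$ therefore solves $\varrho e^{\varrho+1}=Y(\mathbf x)$. It is attained with all prices equal to $\varrho+1$.

Our instances have $Y\le e^2$. Hence $\varrho\le1$, these prices are feasible, and $d\varrho/dY\ge1/(2e^2)$. Whatever prices are charged, a round with promotion $\mathbf x$ has regret at least

$$\frac{\mathrm{gap}(\mathbf x)}{4e^2},\qquad\text{where}\quad\mathrm{gap}(\mathbf x)=\max_{\mathbf x'\in\mathcal X}\sum_i(x'_i-x_i)h_i.\tag{7}$$

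### C.2 Proof of Theorem 2

*Part 1.* Let $\mathcal X$ consist of the $K$ standard basis vectors. Put $\eta=1/K$ and $\delta=\sqrt{K/(8T)}$. Under $\mathbb P_j$, product $j$ has $h_j=e^\delta$ and the others have $h_i=1$. The prior is uniform over $j$. Then $Y\le2e\le e^2$, and $M=3+2\log K$ is valid.

Let $\mathbb P_0$ be the law of the history when all $h_i=1$. At any action, the divergence from the choice law $q$ under $\mathbb P_0$ to the choice law under $\mathbb P_j$ is

$$\log\big(1+q_j(e^\delta-1)\big)-\delta q_j\le q_j\delta^2.$$

The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le T\delta^2$. Let $T_j$ count the rounds in which $j$ is promoted. By the Pinsker and Jensen inequalities,

$$\frac1K\sum_j\mathbb E_jT_j\le\frac TK+T\sqrt{\frac{T\delta^2}{2K}}\le\frac{3T}4.$$

Under $\mathbb P_j$, every other round has gap at least $\delta$. By (7), $\mathrm{Reg}^B_T\ge\delta T/(16e^2)$, as required.

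*Part 2.* Let $K=1$, $\mathcal X=\{0\}$, $\gamma=0$, $N=2^T$ and $\beta=8N^2$. Set $\alpha=\beta V$, with $V$ uniform on $\{1+j/N:1\le j\le N\}$. Then $M=32N^2$ is valid.

The price $V$ earns $V/2$, so $\rho\ge1/2$. At the unconstrained optimum, $e^{\beta(V-p)}=\beta\rho\ge1$. The optimal price is therefore at most $V\le2$, and the purchase odds there are at most $2\beta$.

Suppose the sampled value $V'_t$ exceeds $V$. The purchase probability is then at most $2\beta e^{-\beta/N}=16N^2e^{-8N}\le1/8$. Profit is at most $1/4$, so regret is at least $1/4$.

Given the algorithm's internal randomness, $V'_t$ is a function of $t-1$ binary outcomes. It thus lies in a set of at most $2^{t-1}$ values that is independent of $V$, and $\mathbb P(V'_t=V)\le1/2$. Since $V'_t$ and $V$ are exchangeable, $\mathbb P(V'_t>V)\ge1/4$. Total regret is at least $T/16=uT/32$. ∎

### C.3 Proof of Theorem 4

Put

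$$G=\lfloor K/k\rfloor,\qquad s=\lfloor d/3\rfloor,\qquad n=\big\lfloor\sqrt{T/(2sG)}\big\rfloor,\qquad\eta=\frac1{8KT}.$$

The condition $T\ge kdK$ implies $n\ge k$.

*Promotions.* Form $G$ groups of $k$ products, and require exactly one promotion in each group. Each group has one *safe* product and $k-1$ *risky* products. Leftover products are never promoted. The gap in (7) is a sum of nonnegative group gaps.

*Contexts.* For $1\le j\le n$, let $\phi_j=(\cos(2\pi j/n),\sin(2\pi j/n))$. For $1\le r\le s$, the context $\mathbf c_{rj}$ equals $(1,\phi_j)/\sqrt2$ on the $r$th triple of coordinates and is zero elsewhere. Each context is shown for one *phase* of $2nG$ consecutive rounds. This uses $2sn^2G\le T$ rounds. Any remaining rounds repeat a context at the end, and we ignore their regret.

*Prior.* Use the construction of Section C.1 at every context. Safe products have $h_i=1/(2G)$, and leftover products have $h_i=\eta/G$.

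For each risky $i$ and each $r$, draw $\xi_{ir}$ independently. It equals $0$ with probability $1/2$ and each of $1,\dots,n$ with probability $1/(2n)$. Set

$$h_i(\mathbf c_{rj})=\begin{cases}\eta/G,&\xi_{ir}=0,\\ \eta^{\,n^2(1-\langle\phi_j,\phi_{\xi_{ir}}\rangle)}/G,&\xi_{ir}\ge1.\end{cases}$$

Call $i$ a *hit* in phase $(r,j)$ if $\xi_{ir}=j$. A hit has $h_i=1/G$. Every other risky product has $h_i\le\eta/G$, because $1-\cos(2\pi/n)\ge8/n^2$.

For fixed $r$, all demand coefficients are affine in $\phi_j$. They are therefore linear in the context, with parameter entries of size $O(T\log(KT))$. As $dK\le T$, both $S$ and $M$ are polynomial in $T$. Moreover $Y\le2$ and $w_i=v_i/2\le1/(2G)$. Since $G\ge K/(2k)$, we may take $W\le k$.

*Charging the gaps.* Fix a phase $(r,j)$ and a risky product $i$. Let $E$ be the event that no other product in its group is a hit in this phase. This event is independent of $\xi_{ir}$, and $\mathbb P(E)\ge1-k/(2n)\ge1/2$. We make two kinds of charges to the triple $(r,j,i)$.

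- On $E_0=E\cap\{\xi_{ir}=0\}$, charge $1/(4G)$ for each round of the phase in which $i$ is promoted.
- On $E_1=E\cap\{\xi_{ir}=j\}$, charge $1/(2G)$ for each round of the phase in which $i$ is not promoted.

Each charge is at most the group's gap in that round. The first kind applies only to the promoted product of a group with no hit. The second applies only to the unique hit of a group. Hence no group is charged twice in one round.

*Testing bound.* Let $N$ count the promotions of $i$ in the phase, and put $\tau=\lceil G/4\rceil$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws conditional on $E_0$ and $E_1$. Couple them using the same policy randomness and the same values of all other $\xi$ variables.

While the histories agree, the actions agree, and the two choice laws differ only through $v_i$. Their total variation distance is at most the larger of the two values of $v_i$. It is thus at most $1/G$ in a round of this phase that promotes $i$. In every other round up to the end of the phase, it is at most $\eta$: either both values of $v_i$ are at most $\eta$, or the two laws coincide.

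Couple the choices maximally. Stop when the policy selects the $\tau$th promotion of $i$ in the phase, before its outcome is seen, or when the phase ends. The coupling fails with probability at most $T\eta+(\tau-1)/G\le1/2$. Consequently,

$$\mathbb P_0(N\ge\tau)+\mathbb P_1(N<\tau)\ge\tfrac12.$$

*Total regret.* We have $\mathbb P(E_0)\ge1/4$ and $\mathbb P(E_1)\ge1/(4n)$. When $N<\tau$, at least $nG$ rounds of the phase do not promote $i$. The expected charge to $(r,j,i)$ is therefore at least

$$\frac14\cdot\frac\tau{4G}\,\mathbb P_0(N\ge\tau)+\frac1{4n}\cdot\frac{nG}{2G}\,\mathbb P_1(N<\tau)\ge\frac1{128}.$$

Using $s\ge d/5$ and $G\ge K/(2k)$, the number of triples is

$$snG(k-1)\ge\frac k4\sqrt{\frac{sGT}2}\ge\frac{\sqrt{kdKT}}{18}.$$

Combining these two estimates with (7) proves the theorem. ∎
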